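# The Size of Exact Negative Representations

Claude

*Autonomous unpublished manuscript*

***Abstract*— A set of $m$ binary strings of length $l$ can be represented positively, by listing its $lm$ bits, or negatively, by detectors with don't-care positions that together match exactly the other strings. We measure a negative representation by its total number of specified bits. For $m$ polynomial in $l$, we determine the worst-case size of the best such representation up to polylogarithmic factors. The size is about $lm$ for $m\le l^{3/4}$. Beyond that point the overhead is polynomial, and its exponent climbs a staircase, reaching $k/(k+2)$ at $m=l^k$. Random sets behave differently. For $\log^5 l\le m\le 2^{l^{1/8}}$, almost every set has a negative representation that can be stored in $O(lm)$ bits. If in addition $m\ge l^{\varepsilon}$, the optimal number of detectors is $\Theta(lm/(\log l\log m))$ for almost every set, which matches a lower bound proved by Kogan in 1987.**

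***Index Terms*— Negative detection, permutation masks, negative databases, Boolean functions with few zeros.**

| Symbol | Meaning |
|---|---|
| $l$ | Length of a string. |
| $U$ | The set $\{0,1\}^l$. |
| $S$, $m$ | The self set, and a bound on its cardinality. |
| $\Upsilon$ | A set of detectors. |
| $N(S)$ | Fewest detectors that match exactly $U-S$. |
| $\Lambda(S)$ | Fewest specified bits in detectors that match exactly $U-S$. |
| $\Lambda(l,m)$ | Largest $\Lambda(S)$ over sets of at most $m$ strings. |
| $\tilde O(\cdot)$ | A bound up to a constant power of $\log l$. |

## I. Introduction

A negative detection scheme protects a set $S$ of normal strings by storing detectors that match only abnormal ones [2]. Any single detector can raise an alarm without consulting the others, so the detectors can be kept at separate sites. The difficulty is that they must describe a set exponentially larger than $S$.

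Esponda, Forrest, and Helman [1], following D'haeseleer [3], point out that a set and its complement carry the same information. They suggest that the complement may therefore have an equally compact representation. Their own comparison concerns random self sets and $r$-chunk detectors with fixed $r$. Such detectors leave holes, that is, nonself strings that no valid detector matches. Permutation masks [4] remove some holes, but [1] shows that others survive every mask.

This paper examines the suggestion for representations without holes. Each detector may have its own mask and its own value of $r$, and we charge for every bit that it specifies. Our main result is that, for $m$ polynomial in $l$ and up to polylogarithmic factors, the worst-case cost is

$$\Phi(l,m)=m\cdot\max\Big\{\,l,\ \max_{k\ge1}\ \min\{l,m^{1/k}\}^{\,2-\frac{2}{k+2}}\Big\},\tag{1}$$

where $k$ ranges over the integers. Table I shows the first steps of this function. Up to logarithms, every self set of at most $l^{3/4}$ strings has a negative representation as compact as the positive one. The exponent $3/4$ cannot be increased.

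TABLE I. THE OVERHEAD $\Phi(l,m)/(lm)=l^{e}$ FOR $m=l^\alpha$.

| $\alpha$ | $[0,\frac34]$ | $[\frac34,1]$ | $[1,\frac{16}9]$ | $[\frac{16}9,2]$ | $[2,\frac{45}{16}]$ | $[\frac{45}{16},3]$ |
|---|---|---|---|---|---|---|
| $e$ | $0$ | $\frac{4\alpha}3-1$ | $\frac13$ | $\frac{3\alpha}4-1$ | $\frac12$ | $\frac{8\alpha}{15}-1$ |

Section III sets up the model. Sections IV and V prove the lower and upper bounds. Section VI turns to random self sets with $\log^5l\le m\le2^{l^{1/8}}$, for which the suggestion of [1] is correct up to a constant factor.

## II. Related Work

Exact negative representations were studied under the name of negative databases in [5]. The prefix algorithm given there produces $O(lm)$ records, each with up to $l$ specified bits. Elberfeld and Textor [6] encode the full set of fixed-$r$ detectors as one automaton, so that the detectors are no longer stored separately.

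The same problem has an older history in circuit complexity. An exact detector set is a disjunctive normal form (DNF) for a function with $m$ zeros. Its detectors are the terms, and its specified bits are the literals. Every such function has a DNF with $O(lm)$ terms [10], [11]. Granin and Maximov [13] observed that a layer of the cube requires $\Omega(lm\log l/\log m)$ terms. Maximov [12] found the asymptotic number of literals for a class of functions with about $\log l$ zeros. In general, these results place the worst-case number of literals between roughly $lm$ and $lm\min\{l,m\}$, and we know of no earlier result that narrows this gap by a polynomial factor. Krapivin, Przybocki, and Subercaseaux [15] recently determined the worst-case number of clauses when auxiliary variables are allowed. Detectors read only the input string, so that model does not apply here.

For almost all functions with $m\le2^{l/2}$ zeros, Zhuravlev and Kogan [7] proved that $O(lm/\log l)$ terms suffice. Kogan [8] proved that $\Omega(lm/(\log l\log lm))$ are necessary. Theorem 6.1 shows that Kogan's bound is tight for $l^\varepsilon\le m\le2^{l^{1/8}}$.

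Theorem 6.1 contradicts Theorem 2 of the preprint [13], which asserts a lower bound of $\Omega(lm/\log lm)$. The argument there takes the expected number of zeros adjacent to a term of width $r$ to be at most $r$. That expectation is $mr2^{-r}$, which for our main detectors is larger by a factor of order $\log l\log m$.

Several of our tools have precedents. The lower bound tests a DNF on strings adjacent to its zeros, as in Dyakonov [9]. It combines the layer example of [13] with a random analogue of the projective-plane construction that Kushilevitz *et al.* [14] used to force large witness sets. Handling self strings in groups goes back to [7]. Our pruning argument and our count of failed merges are related to mistake bounds in on-line learning [16].

## III. A Framework for Exact Negative Detection

### A. Detectors and Their Size

Under a suitable permutation mask, an $r$-chunk can inspect any $r$ positions [1, Section VI-B]. We therefore take a *detector* to be a template in $\{0,1,*\}^l$, and we identify it with the *cube* of strings that it matches. Its *width* is its number of specified bits. It is *valid* if it matches no string of $S$.

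**Definition:** A detector set $\Upsilon$ is *exact* for $S$ if the strings matched by none of its detectors are precisely those of $S$. In the notation of [1], $Scheme_{ND}(\Upsilon)=S$. The *size* of $\Upsilon$ is the sum of its widths.

**Example:** For $S=\{111,010,100\}$ and $r=2$, the string $110$ is a hole under every mask [1]. The set $\{00*,\ 0{*}1,\ {*}01,\ 110\}$ is exact and has size 9.

Logarithms are binary, and $l$ is assumed sufficiently large.

**Theorem 3.1:** For every constant $a$, and all $1\le m\le l^a$,

$$\Omega\big(\Phi(l,m)/\log^2 l\big)\ \le\ \Lambda(l,m)\ \le\ \tilde O\big(\Phi(l,m)\big).$$

The hidden constants and the hidden power of $\log l$ depend only on $a$.

The proof is completed in Section V-D.

### B. Decision Trees

Each node of a decision tree is a cube. An internal node reads one position and has a child for each value. If a construction asks to read a position that is already specified, we follow the appropriate branch without reading it. Empty cubes are ignored. We use three elementary operations.

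*1) The prefix construction:* Suppose that a cube contains $s$ self strings and has $y$ unspecified positions. Read these positions in increasing order, stopping at any node that contains no self string. This gives at most $1+sy$ valid leaves, and they cover the nonself strings of the cube.

*2) Splitting:* A nonempty set of strings has a *majority string*, with ties broken arbitrarily. The *minority count* at a position is the number of members that differ from the majority string there. If all minority counts are below $\theta$, the set has at most $1+l\theta$ members.

To *split a cube at threshold $\theta$*, read a position at which its self strings have minority count at least $\theta$, and repeat in both children for as long as possible. A cube with $L$ self strings is divided into at most $1+L/\theta$ cubes. In each of them all minority counts are below $\theta$.

*3) Hitting sets:* Given polynomially many sets of more than $w$ positions each, greedy selection finds $\tilde O(l/w)$ positions that meet all of them.

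## IV. Self Sets That Require Large Detector Sets

We begin with the standard counting bound.

**Lemma 4.1:** If $1\le m\le2^{l/2}$, all but a fraction $2^{-lm/4}$ of the $m$-element sets $S$ satisfy $\Lambda(S)>lm/(4\log(4l+1))$.

*Proof:* A detector set of size at most $s$ can be written as a word of length at most $s$ over $4l$ letters. Each letter gives a position, a value, and a flag marking the end of a detector. There are at most $(4l+1)^s$ such words, while there are $\binom{2^l}{m}\ge2^{lm/2}$ sets. ∎

To exceed $lm$ we need two kinds of self strings. Hamming balls will force the detectors to be numerous, and random blocks will force them to be wide. We identify a set of positions with its indicator string.

**Theorem 4.2:** For fixed $k\ge1$ and $3l^k\le m\le2^{l^{1/4}}$,

$$\Lambda(l,m)=\Omega\big(m\,l^{2-2/(k+2)}/\log^2l\big).$$

*Proof:* Put $D=l^{k/(k+2)}\ge l^{1/3}$. Choose $l^k=D^{k+2}$ independent *blocks*, each containing every position independently with probability $1/D$. By the Chernoff bound and a union bound, we may fix them so that:

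(a) every block has between $k+2$ and $2l/D$ positions;

(b) every set of $k+1$ positions lies in at least $D/2$ blocks;

(c) every set of $k+2$ positions lies in $O(\log l)$ blocks.

Next choose $M=\lfloor m/(3l^k)\rfloor$ independent uniform *centers* $z_1,\dots,z_M\in U$. Let $s=\lceil4\log m\rceil$ and $g=\lceil8\log(2l)\rceil$. With probability $1-o(1)$:

(d) any two centers differ in at least $l/4$ positions;

(e) for every template of width $s$, fewer than $g$ centers disagree with it in at most $k+1$ specified positions.

Property (d) follows from the Chernoff bound. For (e), a given center is this close to a given template with probability at most $(s+1)^{k+1}2^{-s}\le2^{-s/2}$. So (e) fails with probability at most $(2l)^s(M2^{-s/2})^g\le(2l)^{-s}$.

Let $S$ consist of all strings $z_i\oplus X$, where $X$ is a block or a set of at most $k$ positions. Then $|S|\le m$. Call $z_i\oplus J$ a *test string* when $|J|=k+1$. By (a) and (d), the test strings are distinct and lie outside $S$.

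Suppose that a valid detector $d$ matches $z_i\oplus J$. It must specify every $j\in J$, since otherwise it would match the self string $z_i\oplus(J-\{j\})$. Hence $J$ is exactly the set of specified positions at which $d$ disagrees with $z_i$. In particular, $d$ matches at most one test string for each center.

For every block $X\supset J$, the detector must also specify a position of $X-J$. By (b) and (c), its width is at least some integer $\omega=\Omega(D/\log l)$. Since $\omega\ge s$, we can apply (e) to any $s$ of its bits, and so $d$ matches fewer than $g$ test strings.

An exact set therefore contains at least $M\binom l{k+1}/g=\Omega(lm/\log l)$ detectors of width at least $\omega$. ∎

**Remark:** The same lower bound holds for the total length of the detectors under any injective encoding of templates as bit strings, provided the encoding is fixed before $S$. Fewer than $2^{\omega/4+1}$ templates have codes shorter than $\omega/4$. A template of width at least $\omega$ disagrees with a random center in at most $k+1$ positions with probability at most $2^{-\omega/2}$. Since $\log M=o(\omega)$, with probability $1-o(1)$ every valid detector that matches a test string has a code of length at least $\omega/4$.

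## V. Constructing Small Detector Sets

Throughout this section $m$ is polynomial in $l$. We first show how to narrow the leaves of a decision tree. We then show how to merge leaves, so that fewer of them have to be paid for.

### A. Pruning the Leaves of a Tree

**Lemma 5.1:** Let the self set have $L\ge1$ strings. Let $k\ge0$ be an integer, and let $D\ge2$ satisfy $D^{k+3}\ge L$. Any $N$ valid leaves of a decision tree can be enlarged, by erasing bits, to valid detectors of total size at most

$$N(D\ln L+D+1)+L(1+l/D)^{k+1}.$$

*Proof:* Working down from the root, we mark some of the bits of each node $v$. Let $A_v$ be the set of self strings that agree with the marked bits. Children inherit the marks of their parent, and no new marks are made once $A_v$ is empty.

Suppose that $v$ reads position $i$. If each value at $i$ occurs in at least $|A_v|/D$ strings of $A_v$, both children mark their new bit. Otherwise only the child with the rarer value does, and we call the step to that child *rare*. Every mark multiplies $|A_v|$ by at most $1-1/D$, so no node has more than $D\ln L+1$ marks.

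At a valid leaf $v$, keep the marked bits. For each string of $A_v$, also keep one bit of the leaf with which that string disagrees. The result is valid and has width at most $D\ln L+1+|A_v|$. A leaf reached by at least $k+2$ rare steps has $|A_v|\le L/D^{k+2}\le D$.

For the other leaves we use the following claim. If $v$ has height at most $y$, the sum of $|A_u|$ over the leaves $u$ reached from $v$ by at most $j$ rare steps is at most $|A_v|(1+y/D)^j$. We use induction on $y$, the case of a leaf being trivial. Put $b=1+(y-1)/D$. If both children mark their bit, their sets partition $A_v$ and the claim follows. Otherwise the sum is at most

$$|A_v|\,b^j+\frac{|A_v|}{D}\,b^{j-1}\le|A_v|\,(b+1/D)^j,$$

where the second term on the left is absent if $j=0$. Apply the claim at the root with $y=l$ and $j=k+1$. ∎

### B. Small Self Sets

**Theorem 5.2:** Every set $S$ of $m$ strings satisfies $\Lambda(S)=\tilde O(lm+m^{7/3})$.

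*Proof:* We first divide $U$ into cells. For a node of a decision tree, let $L$ be its number of self strings and $f_j$ their minority count at position $j$. Put $f=\max_jf_j$ and $T=\sum_jf_j$. Each node also carries a label $K$, equal to 1 at the root.

If $f\ge\max\{K,\sqrt L\}$, read a position attaining $f$ and give both children the label $\max\{K,L/f\}$. Otherwise stop, and call the node a *cell*. The cells have three properties.

1) *Each cell has $K\le L$.* Both children of a node contain at least $f$ self strings, and their label is at most $f$.

2) *Each cell has width at most $K\ln m$.* Every step on its path multiplies the number of self strings by at most $1-1/K$.

3) *The sum of $KT$ over the cells is $\tilde O(lm)$.* Consider the cells with $2^i\le K<2^{i+1}$. If $i\ge1$, each has an ancestor with $L/f\ge2^i$, and hence with $T\le lL/2^i$. The topmost such ancestors are disjoint, and dividing a node does not increase the total of $T$. These cells therefore contribute at most $2lm$. The same bound is immediate for $i=0$, and there are $O(\log l)$ values of $i$.

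Now fix a cell and list its self strings in any order. A *group* is a dyadic interval of this list. Suppose that all strings of a group $H$ agree at a position $j$ that the cell leaves unspecified. Let $Q(H,j)$ consist of the strings in the cell that disagree with $H$ at $j$, and agree with $H$ at every earlier position on which $H$ is constant. For fixed $H$ these cubes are disjoint.

The valid leaves of the prefix construction in the cell have the form $Q(\{u\},j)$. Moreover, $Q(\{u\},j)\subseteq Q(H,j)$ whenever $u\in H$ and $H$ is constant at $j$.

For each unspecified $j$, partition the list into $\tilde O(1+f_j)$ groups that are constant at $j$. Call such a pair $(H,j)$ *exceptional* if $Q(H,j)$ contains a self string or the majority string of the cell. By disjointness, each group belongs to at most $L+1$ exceptional pairs.

For an exceptional pair, output the valid leaves $Q(\{u\},j)$ with $u\in H$. Since $\sum_H|H|=\tilde O(L)$, this gives $\tilde O(m^2)$ leaves over all cells, and they belong to a single decision tree. Lemma 5.1, with $k=0$ and $D=2m^{1/3}$, reduces their size to $\tilde O(m^{7/3}+lm)$.

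For any other pair, $Q(H,j)$ is valid and has a bit that disagrees with the majority string. At most $f$ self strings of the cell have that bit. Keep that bit, the bits of the cell, and one more bit for each of those strings. We output the resulting valid detector, which has width $\tilde O(K+f)$.

Within one cell these detectors have size $\tilde O((l+T)(K+f))$. If $f\le K$, this is $\tilde O(lL+KT)$ by property 1. If $f>K$, then $f<\sqrt L$, and it is $\tilde O(lf^2)=\tilde O(lL)$. Summing over the cells and using property 3 completes the proof. ∎

### C. Large Self Sets

**Theorem 5.3:** For fixed $k\ge1$ and $m\le l^{k+1}$,

$$\Lambda(l,m)=\tilde O\Big(m\cdot\max\big\{l^{\,2-\frac2{k+2}},\ (m^{\frac1{k+1}})^{\,2-\frac2{k+3}}\big\}\Big).$$

The proof occupies this subsection. Put

$$\Gamma=l^{\frac1{k+2}},\qquad\kappa=\max\big\{m^{\frac1{k+1}},\ l^{1-\frac1{(k+2)^2}}\big\},\qquad\gamma=\frac l\kappa,\qquad D=\kappa^{\frac{k+1}{k+3}}.$$

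The required bound is $\tilde O(m\kappa D)$. Direct calculation gives

$$1\le\gamma^{k+2}\le\Gamma,\qquad m\le\kappa^{k+1}=D^{k+3},\qquad\kappa D\ge l\,\Gamma^k=\Gamma^{2k+2}.\tag{2}$$

The prefix construction uses about $l$ detectors per self string. We aim to use about $\kappa$, and then to prune them to average width about $D$. Lemma 5.1 charges separately for each tree, so the merged detectors must come from few trees.

*1) Reduction to Small Diameter:* Choose $\tilde O(l/\Gamma^2)=\tilde O(\Gamma^k)$ positions that distinguish any two self strings at distance more than $\Gamma^2$. Run the prefix construction on these positions only. Its valid leaves have total size $\tilde O(m\Gamma^{2k})$, which is within the required bound by (2).

Each remaining leaf contains a set $F$ of self strings with diameter at most $\Gamma^2$. Let $L=|F|$. It suffices to find an exact set for $F$ with $\tilde O(lL)$ detectors and size $\tilde O(L\kappa D)$, because intersecting these detectors with the leaf adds only $\tilde O(Ll\Gamma^k)$ bits.

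If $L\le\gamma l^k$, use the prefix construction and apply Lemma 5.1 with parameter $\Gamma^k$. This is allowed because $(\Gamma^k)^{k+3}=\Gamma^kl^k\ge L$. The size is $\tilde O(Ll\Gamma^k+L\Gamma^{2k+2})$, as required.

From now on $F$ is the self set, and

$$\gamma l^k<L\le\kappa^{k+1}.\tag{3}$$

We write $\|V\|$ for the number of strings of $F$ in a cube $V$.

*2) The Main Tree:* Put $\theta_h=\gamma l^h$. Then $l^{h+1}/\theta_h=\kappa$. For $0\le h\le k$ we have $\gamma^{h+1}\le l$, which gives $\theta_{h-1}\le\kappa^h$ and $l^h\le\kappa^{h+1}$.

The procedure $Cover(V,h)$ outputs valid detectors that cover $V-F$. For $h=-1$ it requires $\|V\|=0$ and outputs $V$. For $0\le h\le k$ it requires $\|V\|\le\kappa^{h+1}$ and has four steps.

1. Split $V$ at threshold $\theta_h$. The resulting cubes are *cells of rank $h$*.

2. Split each cell at threshold $\theta_{h-1}$ into *parts*. A part $P$ is *large* if $\|P\|\ge\kappa^h$. For every other part, call $Cover(P,h-1)$.

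3. For each large part $P$, let $z_P$ be the majority string of $F\cap P$. Choose $\tilde O(l/\gamma^{h+1})$ positions that distinguish $z_P$ from every string of $F\cap P$ at distance more than $\gamma^{h+1}$ from it. Read these positions in turn until one disagrees with $z_P$. Each possible first disagreement defines a cube with fewer than $\theta_{h-1}\le\kappa^h$ self strings, on which we call $Cover(\cdot,h-1)$. The cube with no disagreement is the *core* of $P$.

4. In each cell, cover the nonself strings of the cores by Lemma 5.4 below.

Every self string in the core of $P$ is within distance $\gamma^{h+1}$ of $z_P$. The reads made by $Cover(U,k)$ in steps 1 to 3 form one decision tree, which we call the *main tree*.

*3) Merging Within a Cell:*

**Lemma 5.4:** Let $C$ be a cell of rank $h$ that has a large part. Put $n=\|C\|$ and $\beta=\lceil n/(\Gamma l^h)\rceil$. The nonself strings in the cores of $C$ can be covered by $\tilde O(l^{h+1}+\kappa n)$ valid detectors, each of one of two kinds:

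- a leaf of the main tree, suitably continued below the cores;
- a leaf of one of $\tilde O(\gamma^{h+1}+\beta)$ *auxiliary* decision trees rooted at $C$.

Each auxiliary tree supplies at most $l^{h+1}$ detectors.

*Proof:* In this proof, "part" means a large part of $C$. The number $M$ of parts is at most $n/\kappa^h\le\kappa$. Each part has at most $1+l\theta_{h-1}\le2\Gamma l^h$ self strings. Put

$$f=\min\{\lceil n/\theta_h\rceil,\ 2\gamma^{h+1}\}.$$

Since $\Gamma\ge\gamma$,

$$(f+\beta)\,l^{h+1}\le2l^{h+1}+2\kappa n.\tag{4}$$

*A reference string.* We claim that there are a string $z$ and a set $Y$ of at most $2\kappa$ positions such that, at each position outside $Y$, at most $f$ of the strings $z_P$ differ from $z$.

If $f=2\gamma^{h+1}$, let $z$ be the majority string of $F\cap C$ and let $Y$ be empty. A part whose $z_P$ differs from $z$ at a position contributes at least $\kappa^h/2$ to the minority count of the cell there. Hence fewer than $2\theta_h/\kappa^h=f$ parts do so.

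Otherwise $f\ge n/\theta_h$, so $M\le f\gamma^{h+1}$. Let $z$ be any string of $F$. Each $z_P$ is the majority of strings within distance $\Gamma^2$ of $z$, so it is within distance $2\Gamma^2$ of $z$. The total number of differences is at most $2f\gamma^{h+1}\Gamma^2\le2f\kappa$, because $\gamma^{h+2}\Gamma^2\le\Gamma^3\le l$. Let $Y$ be the set of positions with more than $f$ differences. This proves the claim.

*Batches.* Assign each part independently and uniformly to one of $\beta$ *batches*. By the Chernoff bound and a union bound, some assignment has both of the following properties.

- Every batch contains $\tilde O(\Gamma l^h)$ self strings.
- At each position outside $Y$, at most $q$ parts of any batch have $z_P$ different from $z$, where $q=\tilde O(1+f/\beta)$ is a positive integer.

*A common tree for each batch.* Fix a batch. Let $A$ be the set of strings $u\oplus z_P$, where $P$ belongs to the batch and $u$ is a self string in its core. Each member of $A$ has at most $\gamma^{h+1}$ ones. By (2),

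$$(\kappa/\gamma^{h+1})^{h+1}=l^{h+1}/\gamma^{(h+1)(h+2)}\ge l^{h+1}/\Gamma^{k+1}=\Gamma l^h.$$

We can therefore choose $\rho=\tilde O(\kappa/\gamma^{h+1})$ with $|A|<\rho^{h+1}$.

The *batch tree* is a decision tree that never reads certain positions, which we say are *set aside*. Initially these are the positions of $Y$. Each path passes through rounds $i=0,\dots,h$, and at the start of round $i$ its node contains fewer than $\rho^{h+1-i}$ members of $A$.

In round $i$, first set aside every unread position at which at least $\rho^{h-i}$ of those members have a one. There are at most $\rho\gamma^{h+1}=\tilde O(\kappa)$ such positions. Then read the remaining positions in order until a one appears, which ends the round. The new node contains fewer than $\rho^{h-i}$ members of $A$, as the next round requires.

A path that completes round $h$ ends in a *full* leaf, which contains no member of $A$. A path that runs out of positions ends in a *short* leaf, which has only $\tilde O(\kappa)$ unspecified positions. A leaf is determined by the positions of its ones. So there are $O(l^h)$ short leaves and at most $l^{h+1}$ full leaves, and $O(l^h)$ full leaves have a one at any given position.

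Continue the main tree below the core of each $P$ by running its batch tree on $x\oplus z_P$, where $x$ is the input. Let $\lambda_P$ be the node corresponding to the leaf $\lambda$. If $\lambda$ is short, apply the prefix construction to $\lambda_P$ and output the valid leaves. For each part this gives $\tilde O(l^h+\kappa\|P\|)=\tilde O(\kappa\|P\|)$ detectors.

If $\lambda$ is full, then $\lambda_P$ is a valid leaf. It remains to cover these leaves.

*Merging full leaves.* Suppose first that $z_P$ differs from $z$ at a position where $\lambda$ has a one. In this case output $\lambda_P$. The position lies outside $Y$, so there are $O(lf\cdot l^h)$ such pairs $(P,\lambda)$, which is acceptable by (4).

For the other pairs, color the parts of each batch independently and uniformly with $2(h+1)q$ colors. A *group* is a color class within a batch. A position is *clean* for a group $H$ if $z_P$ agrees with $z$ there for every $P\in H$. A full leaf of that batch is *clean* for $H$ if all of its ones are at clean positions.

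Given a remaining pair $(P,\lambda)$, at most $(h+1)q$ parts of the batch differ from $z$ at the ones of $\lambda$, and $P$ is not among them. So $\lambda$ is clean for the group of $P$ with probability at least $1/2$. There are polynomially many pairs. We can therefore fix $O(\log l)$ colorings such that every remaining pair has a group $H\ni P$ for which $\lambda$ is clean. The total number of groups is $\tilde O(\beta q)=\tilde O(\beta+f)$.

Each group $H$ has an auxiliary tree. To obtain it, take the batch tree and replace every node that reads an unclean position by its 0-subtree. Then run the result on $x\oplus z$, starting from $C$. Distinct clean leaves $\lambda$ give distinct leaves $\lambda_H$ of this tree. Since $z_P$ and $z$ agree at clean positions, $\lambda_P\subseteq\lambda_H$ for every $P\in H$.

Output $\lambda_H$ if it is valid. The number of these outputs is $\tilde O((\beta+f)l^{h+1})$, again acceptable by (4). If $\lambda_H$ is not valid, output $\lambda_P$ for all $P\in H$ instead. The leaves of a tree are disjoint, so this happens at most $n$ times for each group. These last outputs number at most $n\sum_H|H|=\tilde O(nM)=\tilde O(\kappa n)$. ∎

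*4) The Number of Detectors:* We show by induction on $h$ that $Cover(V,h)$ outputs $\tilde O(l^{h+1}+\kappa\|V\|)$ detectors. The case $h=-1$ is clear.

There are at most $1+\|V\|/\theta_h$ cells, so step 4 satisfies the bound. Step 2 makes $O(1+\|V\|/\theta_{h-1})$ recursive calls. Step 3 makes $\tilde O(\|V\|\,l/(\kappa^h\gamma^{h+1}))$ of them. Both numbers are $\tilde O(1+\kappa\|V\|/l^h)$. The calls are on disjoint cubes, so by induction they output $\tilde O(l^h+\kappa\|V\|)$ detectors in all.

By (3) we have $l^{k+1}\le\kappa L$. Hence $Cover(U,k)$ produces an exact set of $\tilde O(\kappa L)$ detectors.

*5) The Size of the Detectors:* Cells of equal rank are disjoint nodes of the main tree. Given one auxiliary tree from each of several such cells, we can graft all of them onto the main tree in place of its own subtrees, and obtain a single decision tree. There are only $k+1$ ranks. For any collection of cells, the number of trees that we need is therefore at most $k+1$ times the largest number used by one cell.

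Consider first the leaves of the main tree, together with the auxiliary leaves of cells with $\beta\le\gamma^{h+1}$. These are $\tilde O(\kappa L)$ leaves of $\tilde O(\gamma^{k+1})$ trees. Apply Lemma 5.1 to each tree with parameter $D$. By (2) we have $\gamma l/D\le\Gamma^2$, so the total size is

$$\tilde O\big(\kappa LD+\gamma^{k+1}L\,(l/D)^{k+1}\big)=\tilde O\big(\kappa LD+L\Gamma^{2k+2}\big)=\tilde O(L\kappa D).$$

In every other cell $\beta>1$, and so $\beta\le2n/(\Gamma l^h)\le2l/\Gamma$. Such a cell has $\tilde O(\beta)$ auxiliary trees, which supply $\tilde O(ln/\Gamma)$ leaves. In total we have $\tilde O(lL/\Gamma)$ leaves of $\tilde O(l/\Gamma)$ trees. Apply Lemma 5.1 with parameter $l/\Gamma=\Gamma^{k+1}$, whose $(k+3)$rd power exceeds $l^{k+1}\ge L$. The total size is

$$\tilde O\Big(\frac{lL}\Gamma\cdot\frac l\Gamma+\frac l\Gamma\,L\,\Gamma^{k+1}\Big)=\tilde O(Ll\Gamma^k)=\tilde O(L\kappa D).$$

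This proves Theorem 5.3. ∎

### D. Proof of Theorem 3.1

If $m\le l$, the upper bound is Theorem 5.2, since $m^{7/3}$ is the term $k=1$ of (1). Otherwise choose $k$ with $l^k<m\le l^{k+1}$. The two expressions in Theorem 5.3 are then the terms $k$ and $k+1$ of (1).

For the lower bound, Lemma 4.1 accounts for the term $lm$. If the term with index $k$ is larger than $lm$, then $m^{1/k}>\sqrt l$, and so $k<2a$. Apply Theorem 4.2 to strings of length $l'=\min\{l,\lfloor(m/3)^{1/k}\rfloor\}$, and pad them with zeros to length $l$. An exact set for the padded strings restricts to an exact set for the original ones, with no increase in size. This gives the required bound. ∎

## VI. Random Self Sets

The sets of Section IV are highly structured. We now consider random self sets, the model analyzed in [1].

**Theorem 6.1:** Let $\log^5l\le m\le2^{l^{1/8}}$, and let $S$ be a uniformly random set of $m$ strings. With probability $1-o(1)$, there is an exact set of $O(lm/(\log l\log m))$ detectors of width $O(\log m)$, and

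$$\Lambda(S)=\Theta\Big(\frac{lm}{\log l}\Big).$$

If also $m\ge l^\varepsilon$ for a constant $\varepsilon>0$, then with probability $1-o(1)$,

$$N(S)=\Theta\Big(\frac{lm}{\log l\,\log m}\Big).$$

We may generate $S$ as $m$ independent uniform *rows*, since these are distinct with probability $1-o(1)$. Choose the integer $r$ so that $\mu=m2^{-r}$ satisfies

$$\tfrac1{200}\ln l\,\ln m<\mu\le\tfrac1{100}\ln l\,\ln m,$$

and put $p=2^{-r}$. Then $\mu^4\le m$, and so $\ln m\le\frac34\log m\le r\le l^{1/8}$.

Call the first $\lfloor l^{3/4}\rfloor$ positions the *base*. Inside it, choose $\lfloor l^{1/4}\rfloor$ disjoint *stages*. Each stage consists of $r$ disjoint lists of $\nu=\lfloor\sqrt l/r\rfloor\ge l^{1/3}$ positions.

### A. A Single Stage

**Lemma 6.2:** There is a constant $c>0$ with the following property. Fix a stage and a set $X$ of $n\ge m/\mu$ row indices. With probability at least $c$ over the bits of the stage, there are $O(\sqrt{nm}/\mu)$ templates of width $r$ on its positions that match no row outside $X$ and together match at least $cn$ rows of $X$.

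*Proof:* Put $y=\sqrt{n/m}$ and $K=\lfloor y\mu\rfloor$, so that $1\le K\le n$. A *candidate* specifies a one at one position from each list. It is *good* if it matches exactly $K$ rows, all of them in $X$. The probability of this is

$$\pi=\binom nKp^K(1-p)^{m-K}\ge(np/K)^Ke^{-2\mu}\ge y^Ke^{-2\mu}\ge e^{-3\mu}.$$

Fix $x\in X$, and let $Z$ count the good candidates that match $x$. Then $\mathbb EZ=\nu^r\pi'$, where $\pi'=\pi K/n$. Our choice of $\mu$ gives $1/\pi'\le me^{3\mu}\le l^{r/16}$. In particular $\mathbb EZ\ge1$.

We claim that $\mathbb EZ^2=O((\mathbb EZ)^2)$. The fraction of ordered pairs of candidates that share exactly $s$ positions is at most $\binom rs\nu^{-s}$. The pairs with $s\ge r/2$ therefore contribute at most $2^r\nu^{-r/2}/\pi'=o(1)$ to $\mathbb EZ^2/(\mathbb EZ)^2$.

Now let $s<r/2$. A row matches both candidates with probability $q=2^sp^2\le p^{3/2}$. Take $K$-subsets $H,H'$ of $X$ that contain $x$, and let $j=|H\cap H'|$. The two candidates match exactly $H$ and $H'$ with probability

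$$q^j(p-q)^{2K-2j}(1-2p+q)^{m-2K+j}\ \le\ 2^{sj}\big(p^K(1-p)^{m-K}\big)^2\,(1-p)^{-2K}e^{4qm}.$$

Here we used $1-2p+q\le(1-p)^2(1+4q)$. The last two factors are $1+o(1)$, because $Kp\le\mu^2/m$ and $qm\le\mu^{3/2}/\sqrt m$. For independent uniform choices of $H$ and $H'$, the mean of $2^{sj}$ is at most

$$2^s(1+2^sK/n)^K\le2^s\exp(2^s\mu^2/m)\le e\,2^s,$$

since $2^s\le\sqrt m$ and $\mu^2\le\sqrt m$. So both candidates are counted by $Z$ with probability $O(2^s\pi'^2)$. The pairs with $s<r/2$ contribute $O((1+2/\nu)^r)=O(1)$, which proves the claim.

By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability bounded away from zero. Retain each good candidate independently with probability $1/\mathbb EZ$. Then each $x\in X$ is matched by a retained candidate with probability at least $4c$, for some constant $c>0$. Hence at least $cn$ rows are matched with probability at least $3c$.

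The expected number of retained candidates is $\nu^r\pi/\mathbb EZ=n/K$. By Markov's inequality, their number exceeds $n/(cK)=O(\sqrt{nm}/\mu)$ with probability at most $c$. Both requirements therefore hold with probability at least $2c$. ∎

### B. Proof of Theorem 6.1

With probability $1-o(1)$, the first $\lceil3\log m\rceil$ positions distinguish all rows. Run the prefix construction on these positions, and output its $O(m\log m)$ valid leaves.

For a row $u$ and any later position $j$, let $d(u,j)$ be the detector that agrees with $u$ on those first positions and disagrees with it at $j$. It is valid and has width $O(\log m)$. Output $d(u,j)$ for every row and every such $j$ in the base. So far we have $O(l^{3/4}m)=O(lm/\mu)$ detectors, and every unmatched string agrees with some row on the whole base.

Now take a position $j$ outside the base and a value $v$. Let $X$ be the set of rows with value $v$ at $j$, and go through the stages in order. Whenever the templates of Lemma 6.2 exist, add the bit $1-v$ at position $j$ to each of them. Output the resulting detectors, which are valid, and remove the rows matched by the templates from $X$. Once $|X|<m/\mu$, stop and output $d(u,j)$ for the remaining rows.

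At the start of each stage, $X$ is independent of the bits of that stage. Each stage therefore succeeds with conditional probability at least $c$. We need $O(\log\mu)$ successes, so the stages run out with probability $e^{-\Omega(l^{1/4})}$. A union bound covers all $j$ and $v$.

The costs of the successful stages are bounded by a geometric series with sum $O(m/\mu)$. Altogether we have $O(lm/\mu)$ detectors of width $O(\log m)$. A string that agrees with a row on the base and differs from it at some $j$ is matched, so the set is exact. Together with Lemma 4.1, this gives $\Lambda(S)=\Theta(lm/\log l)$.

The lower bound on $N(S)$ is due to Kogan [8], and we include a short proof. Every valid detector can be enlarged until no further bit can be erased. Each remaining bit then has a row that disagrees with that bit and with no other. The probability that some $s$ bits have $s$ such rows is at most $(2lm)^s2^{-s^2}$, which is $o(1)$ for $s=\lceil2\log(2lm)\rceil$. Hence $N(S)\ge\Lambda(S)/s$ with probability $1-o(1)$. If $m\ge l^\varepsilon$, then $s=O(\log m)$. ∎

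## VII. Discussion

### A. The Cost of Distribution

The information argument of [1], [3] concerns a representation stored as a whole. Distributed detection requires more, since each detector must be valid by itself. The remark in Section IV shows that this requirement can cost a polynomial factor under any fixed encoding of individual templates.

For the random sets of Theorem 6.1, the requirement costs only a constant factor. Each specified bit and its position take $O(\log l)$ bits to store, so the whole detector set takes $O(lm)$.

### B. Larger Self Sets

Suppose that $m=l^{\omega(1)}$ and $m\le2^{l^{1/4}}$. Theorem 4.2 then applies for every fixed $k$, while the prefix construction has size $O(l^2m)$. Hence $\Lambda(l,m)=l^{2-o(1)}m$. In this range the prefix algorithm of [5] is optimal in the worst case, up to a factor $l^{o(1)}$.

### C. Open Issues

We have not determined the power of $\log l$ in Theorem 3.1, and our bounds do not settle the case in which $m$ is exponential in $l$. The results concern size and not generation time. In particular, Lemma 6.2 selects among $l^{\Theta(\log m)}$ candidates, and we do not know whether equally small detector sets can be found in polynomial time.

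## VIII. Conclusion

We compared exact negative representations with the plain list of self strings. For polynomially many strings, the worst-case size is given by (1) up to polylogarithmic factors. The two representations are comparable up to $l^{3/4}$ strings, and beyond that the negative one can be polynomially larger. For almost all self sets in the range of Theorem 6.1, they need the same storage up to a constant factor.
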